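# The Exact Worst Case of Rao–Blackwellized KL Estimation Between Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback–Leibler (KL) divergence between two language models is usually estimated from sampled strings. The Monte Carlo (MC) estimator averages log-likelihood ratios, and the Rao–Blackwellized (RB) estimator sums exact next-symbol divergences. Amini et al. (2025) claimed that RB never has the larger variance. However, Re et al. (2026) found a counterexample, which leaves open what RB does guarantee. In this paper, we give an exact answer for pairs with finite KL divergence and no limit on string length. Among all pairs on which MC has a given distribution, RB has one explicit worst-case distribution, extremal for every convex loss at once. Any such pair can be brought arbitrarily close to it by prepending random filler to the strings of both models. Consequently, if the divergence is $K$ and one MC sample has standard deviation $\sigma$, then one RB sample has standard deviation at most $2\sigma+\sqrt{K^2+\pi^2K/3}$, and no coefficient can be lowered. We also find the worst-case tail exponent when MC is deterministic, and the worst-case variance ratio for exact RLHF optima as the scaled reward range tends to zero or infinity. For the RB gradient estimator, we show that the analogous moment bound fails.

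## 1 Introduction

Reinforcement learning from human feedback (RLHF) and distillation both rely on estimates of the KL divergence between two language models $p$ and $q$. The simplest estimate is $\log\frac{p(Y)}{q(Y)}$ for a sampled string $Y\sim p$. Amini et al. (2025) proposed to replace each symbol's contribution to this log-ratio by its conditional expectation given the prefix. The resulting RB estimator is unbiased and non-negative, and it needs no further forward passes. Their main theorem asserts that its variance is at most that of MC.

That assertion is false. Conditioning the terms of a sum separately can increase its variance, as Liu et al. (2020) showed for off-policy evaluation. For KL estimation, Re et al. (2026, App. C.2.4) give a pair on strings of length two for which MC is constant and RB has variance $\frac14\log^2 3$. They also give a covariance criterion for comparing the estimators on a given pair. In their experiments RB usually wins, but it loses on 12.3% of the prompts for one model family. These findings do not say how large the loss can be.

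In this paper, we determine the strongest guarantee that can replace the original one. We fix the distribution of the MC estimator and ask how bad RB can be. Our results are as follows.

- **The worst-case distribution (Theorem 1).** An explicit random variable $A^\star$ dominates RB under every convex loss. It is the limit in distribution of RB along padded versions of the given pair, all of which have the same MC distribution.
- **Variance and tails (Theorems 2 and 3).** Given only $K$ and a bound on $\sigma$, we find the worst-case standard deviation exactly when $\sigma=0$, and to within $\sqrt2$ nats in general. Even when MC is deterministic, the probability that RB exceeds $r$ can be $e^{-(1+o(1))\sqrt{2r}}$, and this exponent is exact.
- **Gradients (Proposition 4).** The variance of the RB gradient can be arbitrarily large while $K$, $\sigma$, the Fisher information and the variance of the MC gradient stay fixed.
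- **RLHF (Theorem 5).** Suppose $p$ is the exact RLHF optimum for a reward whose range is at most $R$ times the KL coefficient. The original variance claim holds for $R\le1.9$ and can fail for $R=2.5$. The worst-case variance ratio is asymptotic to $R^2/8$ as $R\to0$ and to $\pi^2e^R/(3R^2)$ as $R\to\infty$.

## 2 Preliminaries

### 2.1 Language Models

Let $\Sigma$ be a finite alphabet containing two symbols $\mathtt0$ and $\mathtt1$. A **language model** is a distribution on $\Sigma^*$. We write $x\preceq y$ if $x$ is a prefix of $y$, allowing $x$ to be empty or equal to $y$. We write $\vec p(x)$ for the probability of starting with $x$, and $\vec p(\cdot\mid x)$ for the next-symbol distribution on $\Sigma\cup\{\mathrm{EOS}\}$.

Throughout, $Y\sim p$ and
$$K=\mathrm{KL}(p\,\|\,q)\in(0,\infty).$$
We allow $q$ to put mass on strings that $p$ never produces.

### 2.2 KL Estimation

For $\vec p(x)>0$, let $d(x)=\mathrm{KL}(\vec p(\cdot\mid x)\,\|\,\vec q(\cdot\mid x))$. The one-sample **MC estimator** and **RB estimator** are
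$$L=\log\frac{p(Y)}{q(Y)},\qquad A=\sum_{x\preceq Y}d(x).$$
The sum includes the step that generates EOS. We write $\sigma^2=\operatorname{Var}L$, and $\mu_{\rm RB}$ for the average of $M$ independent copies of $A$. Since $\mathbb E e^{-L}\le1$ and $K<\infty$, the variable $L$ is integrable.

The chain rule for language models states that $\mathrm{KL}(p\,\|\,q)=\sum_x\vec p(x)d(x)$ (Malagutti et al., 2024, Theorem 2.2). Hence $\mathbb EA=\mathbb EL=K$.

## 3 The Worst Case of Rao–Blackwellized Monte Carlo

The MC estimator depends only on the probabilities of complete strings. The RB estimator also depends on the order in which a string reveals its log-ratio. We find the worst order.

**Martingale Background.** The variable $A$ is the terminal value of the compensator of the prefix log-ratios. For non-negative summands, the $L^2$ norm of a compensator is at most twice that of the sum (Garsia, 1973), and the constant is optimal (Wang, 1991). Storopoli (2026) gives sharp tail comparisons for summands in $[0,1]$. Our summands are signed and unbounded, so these results do not apply.

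Our formulation follows extremal problems for martingales with a prescribed terminal law. Blackwell and Dubins (1963) and Dubins and Gilat (1978) found the extremal law of the maximum. We borrow their plan of matching a first-passage bound with a process that jumps once. For continuous martingales, the Root and Rost embeddings extremize convex functions of the quadratic variation (see Obłój, 2004, for the embedding problem). Hobson and Klimmek (2012) allow jumps and bound the expected sum of squared log-increments, also with single-jump extremizers. Their functional is closely related to $\operatorname{Var}A$ when $\sigma=0$. Here we bound the whole law of the compensator.

**Notation.** A **soft event** is a function $h:\Sigma^*\to[0,1]$. Let $p(h)=\sum_y h(y)p(y)$ and $p_h=hp/p(h)$, and similarly for $q$. Define
$$J(h)=p(h)\,\mathrm{KL}(p_h\,\|\,q_h)=\mathbb E[h(Y)L]-p(h)\log\frac{p(h)}{q(h)},\tag{1}$$
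with $J(h)=0$ if $p(h)=0$. The **divergence profile** is
$$U(s)=\max_{p(h)=s}J(h),\qquad V(s)=\frac{U(s)}s.\tag{2}$$
Thus $V(s)$ is the largest divergence that can remain after conditioning both models on a soft event of $p$-probability $s$.

The function $U$ is concave and non-decreasing, and it depends only on the law of $L$ (Lemma 6). With $S$ uniform on $(0,1)$, set
$$a(s)=\int_s^1\frac{U'(u)}u\,du,\qquad A^\star=a(S).\tag{3}$$
Let $\mu^\star$ be the average of $M$ independent copies of $A^\star$.

A **padding** of $(p,q)$ is a pair
$$p'(\mathtt0^t\mathtt1y)=p(y)\kappa(t\mid y),\qquad q'(\mathtt0^t\mathtt1y)=q(y)\kappa(t\mid y),$$
where each $\kappa(\cdot\mid y)$ is a distribution on a common finite set $\{0,\dots,n\}$. The factor $\kappa$ cancels in the log-ratio, so padding preserves the law of $L$.

**Theorem 1.** *Let $0<\mathrm{KL}(p\,\|\,q)<\infty$.*

*(i) For every $M\ge1$ and every convex $\varphi:\mathbb R\to[0,\infty)$,*
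$$\mathbb E\varphi(\mu_{\rm RB})\le\mathbb E\varphi(\mu^\star).$$

*(ii) There is one sequence of paddings of $(p,q)$ along which $A\to A^\star$ in distribution and $\mathbb E\varphi(\mu_{\rm RB})\to\mathbb E\varphi(\mu^\star)$ for all such $M$ and $\varphi$.*

*In particular, over all pairs with the same law of $L$,*
$$\sup\operatorname{Var}A=\int_0^1V(s)^2\,ds.\tag{4}$$
*Infinite values are allowed.*

*Proof sketch.* The full proof is in Appendix B. It has three steps.

1. **First passage.** The value $d(x)$ is known before the next symbol is drawn, so $\{A>t\}$ is a disjoint union of prefix events. The chain rule gives $\mathbb E(A-t)_+\le U(\Pr[A>t])$. The variable $A^\star$ satisfies this with equality for every $t\ge0$.
2. **Nesting.** The maximizers in (2) keep the two tails of the likelihood ratio. Both cutoffs move with $s$, as does the center from which they are measured. We prove that the maximizers are nevertheless nested.
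3. **Padding.** Nesting lets the filler pass through a fine grid of maximizers in turn. In the limit, the first step is tight at every level simultaneously. ∎

**Remarks.** Equation (4) identifies exactly the laws of $L$ that guarantee the inequality claimed by Amini et al.: those with $\int V^2\le\sigma^2$. Since $V\ge K$, *every* pair with $\sigma<K$ has a padding that violates it.

The maximizers keep the strings on which $\frac{q_h}{p_h}-1-\log\frac{q_h}{p_h}$ is largest. This quantity is Schulman's (2020) non-negative estimator, applied to the conditioned pair.

## 4 Variance and Tail Bounds

We now assume less than the full law of $L$. Define
$$V_K(s)=\log\Big(1+\frac{e^K-1}s\Big),\qquad G(K)=\int_0^1V_K(s)^2\,ds.$$
We show in Appendix C that
$$K^2\le G(K)\le K^2+\frac{\pi^2}3K,\qquad G(K)\sim\frac{\pi^2}3K\quad(K\to0).\tag{5}$$
Let $W(K,\sigma)$ be the supremum of $\sqrt{\operatorname{Var}A}$ over pairs with divergence $K$ and $\operatorname{Var}L\le\sigma^2$.

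**Theorem 2.** *For $0<K<\infty$ and $0\le\sigma<\infty$:*

*(i) $W(K,\sigma)\le2\sigma+\sqrt{G(K)}$, with equality when $\sigma=0$.*

*(ii) $0\le W(K,\sigma)-\big(\sigma+\sqrt{\sigma^2+K^2}\big)\le\min\{\sqrt2,\ \pi\sqrt{K/3}\}$.*

*Proof.* See Appendix C. ∎

Together with (5), this gives
$$\operatorname{Var}\mu_{\rm RB}\le\frac1M\Big(2\sigma+\sqrt{K^2+\pi^2K/3}\Big)^2.$$
By (ii), the coefficient $2$ cannot be lowered, whatever function of $K$ is added. The other two coefficients are forced by the case $\sigma=0$, as $K\to\infty$ and as $K\to0$.

The RB estimator can also have heavy tails when MC is bounded.

**Theorem 3.** *If $L\le b$ almost surely, then for all $t\ge0$,*
$$\Pr[A>K+bt+t^2/2]\le e^{-t}.$$
*For fixed $K>0$, the supremum of $\Pr[A>r]$ over pairs with $L\equiv K$ is $\exp(-(1+o(1))\sqrt{2r})$ as $r\to\infty$.*

*Proof.* See Appendix C. ∎

## 5 Estimating the Gradient

For a differentiable family $p_\theta$, the one-sample gradient estimators of Amini et al. are $g_{\rm MC}=L\,\nabla_\theta\log p_\theta(Y)$ and
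$$g_{\rm RB}=\sum_{x\preceq Y}\ \mathbb E_{c\sim\vec p_\theta(\cdot\mid x)}\left[\log\frac{\vec p_\theta(c\mid x)}{\vec q(c\mid x)}\Big(\nabla_\theta\log\vec p_\theta(x)+\nabla_\theta\log\vec p_\theta(c\mid x)\Big)\right].$$
They claim that $g_{\rm RB}$ has no larger mean squared error than $g_{\rm MC}$. This claim cannot be repaired in the manner of Theorem 2.

**Proposition 4.** *For all $K,C>0$, there are a smooth one-parameter family $p_\theta$ and a model $q$, supported on strings of length two, with the following properties at $\theta=0$. The log-ratio is identically $K$, the Fisher information is $1$, and $\operatorname{Var}g_{\rm MC}=K^2$, but $\operatorname{Var}g_{\rm RB}>C$.*

*Proof.* See Appendix D. ∎

## 6 Examples

### 6.1 Conditioning on a Length Limit

Let $p_N$ be uniform on $\{\mathtt0^t\mathtt1:0\le t<N\}$, and let
$$q_N=e^{-K}p_N+(1-e^{-K})\,\delta_{\mathtt0^N\mathtt1}.$$
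Then $p_N$ is $q_N$ conditioned on finishing within $N$ symbols, and one MC sample returns $K$ exactly.

This is the construction of Appendix B.3 for a point mass $p$, with a redundant deterministic suffix removed. Hence $\operatorname{Var}A\to G(K)$ as $N\to\infty$. For $K=\log2$ and $N=2$, it reproduces the variance $\frac14\log^23\approx0.30$ of Re et al. The supremum over pairs with the same MC distribution is
$$G(\log2)=\frac{\pi^2}6+2\log^22\approx2.61.$$

### 6.2 KL Estimation at the RLHF Optimum

The maximizer of $\mathbb E_p[r]-\beta\,\mathrm{KL}(p\,\|\,q)$ is $p\propto q\,e^{r/\beta}$. Let $\rho(R)$ be the supremum of $\operatorname{Var}A/\operatorname{Var}L$ over pairs of this form with $p\ne q$ and $(\sup r-\inf r)/\beta\le R$.

**Theorem 5.** *For all $R>0$, we have $\rho(R)\le(e^R-1-R)/4$. Moreover, $\rho(1.9)<1<\rho(2.5)$, and*
$$\rho(R)\sim\frac{R^2}8\quad(R\to0),\qquad\rho(R)\sim\frac{\pi^2}3\frac{e^R}{R^2}\quad(R\to\infty).$$

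*Proof.* See Appendix E. ∎

Under strong regularization, RB is therefore much better than the original claim suggests. This is consistent with the observation of Re et al. that its gains are largest for nearby models. Under weak regularization, it can be exponentially worse than MC.

## 7 Conclusion

We determined the worst-case distribution of the RB estimator for every distribution of the MC estimator with finite KL divergence. One function, the divergence profile, gives the optimal guarantee under every convex loss. The same function yields sharp constants and tail exponents, and a range of RLHF regularization strengths in which variance reduction is guaranteed at the optimum.

## Limitations

Our lower bounds are suprema approached as the filler grows. We do not determine the worst case at a fixed maximum length, although the upper bounds apply at every length. We report no experiments and do not claim that trained models are close to the extremal pairs. Theorem 5 concerns exact optima and does not locate the precise threshold between $1.9$ and $2.5$.

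## A The Divergence Profile

Let $Z=e^{-L}=q(Y)/p(Y)$, and let $\mathcal Z\subset(0,\infty)$ be its countable set of atoms. Call a soft event **reduced** if it equals $1$ wherever $p=0$ and is a function of $q/p$ elsewhere. We identify it with a function on $\mathcal Z$.

**Lemma 6.**

*(a) If $h+g\le1$, then $J(h+g)\ge J(h)+J(g)$. Hence $J$ is monotone, concave and countably superadditive.*

*(b) The maximum in (2) is attained at a reduced soft event, and $U$ depends only on the law of $L$.*

*(c) The function $U$ is continuous, concave and non-decreasing, with $U(0)=0$ and $U(1)=K$. Hence $V$ is non-increasing and $V\ge K$.*

*(d) We have $\mathbb EA^\star=K$ and, for $0<s\le1$,*
$$\mathbb E(A^\star-a(s))_+=U(s),\qquad a(s)+V(s)=K+\int_s^1\frac{V(u)}u\,du,\tag{6}$$
$$\mathbb E(A^\star)^2=2\int_0^1U'V=K^2+\int_0^1V^2.\tag{7}$$

*Proof.* (a) The first term of (1) is linear in $h$, and $p(h)\log\frac{p(h)}{q(h)}$ is subadditive by the log-sum inequality. The consequences follow because $J$ is non-negative and positively homogeneous.

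(b) The case $s=0$ is trivial. Raising $h$ to $1$ where $p=0$ preserves $p(h)$ and cannot decrease $J(h)$. Averaging $h$ under $p$ on each level set of $q/p$ preserves $p(h)$, $q(h)$ and $\mathbb E[hL]$. For reduced $h$, these three quantities are
$$\mathbb Eh(Z),\qquad 1-\mathbb E[(1-h(Z))Z],\qquad-\mathbb E[h(Z)\log Z].$$
They depend only on the law of $Z$. By dominated convergence, they are continuous on the compact space $[0,1]^{\mathcal Z}$. Since $q(h)>0$ whenever $p(h)>0$, the maximum is attained.

(c) Concavity and monotonicity follow from (a). Continuity at $1$ follows from $sK\le U(s)\le K$. At $0$, integrability of $L$ gives
$$U(s)\le\sup_{p(h)=s}\mathbb E[h|L|]+s\log(1/s)\to0.$$

(d) By (c), $U(s)=\int_0^sU'$ with $U'\ge0$. Tonelli's theorem gives $\int_0^s(a(u)-a(s))\,du=U(s)$. This is the first identity in (6), and $s=1$ gives the mean. The second identity is integration by parts. Tonelli's theorem also gives
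$$\int_0^1a^2=\iint\frac{U'(u)U'(v)}{\max(u,v)}\,du\,dv,\qquad\int_0^1V^2=\iint U'(u)U'(v)\Big(\frac1{\max(u,v)}-1\Big)du\,dv,$$
where the double integrals are over $(0,1)^2$. These imply (7). ∎

## B Proof of Theorem 1

Let $\mathbf 1_x$ be the indicator of the strings that start with $x$. The chain rule, applied to both models conditioned on this prefix, gives
$$\mathbb E\Big[\mathbf 1_x(Y)\sum_{x\preceq x'\preceq Y}d(x')\Big]=J(\mathbf 1_x).\tag{8}$$

### B.1 The Upper Bound

Fix $t\ge0$. Let $\mathcal X_t$ consist of the minimal prefixes $x$ with $\vec p(x)>0$ and $\sum_{x'\preceq x}d(x')>t$. The corresponding sets of strings are disjoint, and their union is $\{A>t\}$ up to a $p$-null set.

For $x\in\mathcal X_t$, the sum of $d$ over the proper prefixes of $x$ is at most $t$. Thus $A-t\le\sum_{x\preceq x'\preceq Y}d(x')$ whenever $x\preceq Y$. By (8) and Lemma 6(a),
$$\Pi(t):=\mathbb E(A-t)_+\le\sum_{x\in\mathcal X_t}J(\mathbf 1_x)\le U(\Pr[A>t]).\tag{9}$$

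On the other hand,
$$\Pi^\star(t):=\mathbb E(A^\star-t)_+=U(\Pr[A^\star>t]).\tag{10}$$
To see this, let $s=\Pr[A^\star>t]$. If $s=0$, both sides vanish. Otherwise $a(s)=t$, because $a$ is continuous and non-increasing with $a(1)=0$, and (6) applies.

Suppose that $\Pi(t_1)>\Pi^\star(t_1)$ for some $t_1$. Both functions are continuous and equal $K$ at $0$. Let $t_0$ be the last point before $t_1$ at which they agree. On $(t_0,t_1]$, equations (9) and (10) and the monotonicity of $U$ force $\Pr[A>t]>\Pr[A^\star>t]$. Therefore
$$\Pi(t_1)-\Pi^\star(t_1)=-\int_{t_0}^{t_1}\big(\Pr[A>t]-\Pr[A^\star>t]\big)\,dt<0,$$
a contradiction. So $\Pi\le\Pi^\star$.

On $[0,\infty)$, a convex $\varphi:\mathbb R\to\mathbb R$ is an affine function plus a non-negative mixture of the functions $(\cdot-t)_+$. Since $A$ and $A^\star$ are non-negative with equal means, (i) follows for $M=1$. For general $M$, replace the independent summands one at a time, conditioning on the others.

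### B.2 The Maximizers Are Nested

**Lemma 7.** *Let $h$ and $h'$ be reduced maximizers in (2) for $s,s'\in(0,1)$. Then $h\le h'$ or $h'\le h$.*

*Proof.* We first describe one maximizer. Let $m=q(h)/s$ and $D(x)=x-1-\log x$. Suppose that $h(z)>0$ and $h(\tilde z)<1$ at two distinct atoms. Moving $p$-mass $\varepsilon$ of $h$ from $z$ to $\tilde z$ changes $J$ by
$$\varepsilon\big(D(\tilde z/m)-D(z/m)\big)+o(\varepsilon).$$
Optimality therefore gives $D(\tilde z/m)\le D(z/m)$.

Let $c=\sup\{D(z/m):h(z)<1\}$. This set is non-empty and bounded because $0<s<1$. We have $h=1$ where $D(z/m)>c$, and $h=0$ where $D(z/m)<c$. Writing $\{z>0:D(z/m)\le c\}=[u,v]$, we obtain
$$h=1\text{ outside }[u,v],\qquad h=0\text{ on }(u,v),\qquad u\le m\le v.\tag{11}$$
If $u<v$, the equality $D(u/m)=D(v/m)$ gives $m=(v-u)/\log(v/u)$. So in all cases
$$m=\int_0^1u^{1-\tau}v^\tau\,d\tau,$$
which is non-decreasing in both endpoints. Define $m',u',v'$ in the same way for $h'$.

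Suppose $h$ and $h'$ are incomparable. After exchanging their names if necessary, there are atoms $z_1<z_2$ with
$$h'(z_1)>h(z_1),\qquad h'(z_2)<h(z_2).$$
By (11), $z_1\in[u,v]\setminus(u',v')$ and $z_2\in[u',v']\setminus(u,v)$. Since $z_1<z_2$, it follows that
$$u\le z_1\le u',\qquad v\le z_2\le v'.$$
In particular, $m\le m'$. We now make two comparisons.

- At every atom $z<\max(u',v)$, we have $h'(z)\ge h(z)$. If $z<u'$, then $h'(z)=1$. Otherwise $u\le u'\le z<v$, so either $h(z)=0$ or $z=u=u'=z_1$.
- At every atom $z>\min(u',v)$, we have $h'(z)\le h(z)$. If $z>v$, then $h(z)=1$. Otherwise $u'<z\le v\le v'$, so either $h'(z)=0$ or $z=v=v'=z_2$.

Take $t=\max\{m,\min(u',v)\}$. Since $m\le v$, $u'\le m'$ and $m\le m'$, this point lies both in $[m,m']$ and between $u'$ and $v$. The two comparisons give $(h'(z)-h(z))(z-t)\le0$ at every atom. The inequality is strict at one of $z_1,z_2$, since they cannot both equal $t$. Hence
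$$0>\mathbb E[(h'(Z)-h(Z))(Z-t)]=s'(m'-t)+s(t-m)\ge0.$$
In the equality, the $q$-mass of $\{p=0\}$ cancels because $h=h'=1$ there. This is a contradiction. ∎

### B.3 The Extremal Padding

Choose a reduced maximizer $h_s$ for each $s\in(0,1)$. Let $h_1\equiv1$, and let $h_0$ be the indicator of $\{p=0\}$. By Lemma 7, $h_s$ is non-decreasing in $s$.

**Construction.** Fix $N$, and choose a finite set $F\subset\mathcal Z$ with $\Pr[Z\notin F]\le1/N$. For $1\le k\le N$, call $h_{k/N}-h_{(k-1)/N}$ the $k$th **shell**. It has $p$-mass $1/N$ and vanishes on $\{p=0\}$.

Split each shell into finitely many **pieces**: its restriction to each atom in $F$, and one remainder. Omit pieces that are zero. A piece supported on one atom has $J=0$. If $\eta_k$ is the value of $J$ on the $k$th remainder, Lemma 6 gives
$$\sum_k\eta_k\le U(1/N).\tag{12}$$

Starting from $w_0\equiv1$, subtract the pieces one at a time: first those of shell $N$, then those of shell $N-1$, and so on. This produces soft events
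$$1=w_0\ge w_1\ge\dots\ge w_n=h_0,$$
among which every $h_{k/N}$ occurs. Let block $k$ be the set of indices $j$ for which $w_j-w_{j+1}$ is a piece of shell $k$.

Define a filler length $T\in\{0,\dots,n\}$ by $\Pr[T\ge j\mid y]=w_j(y)$. Let $A_N$ be the RB estimator of the resulting padding, and let $d$ now refer to that padding.

**Divergence along the filler.** Conditioning on the prefix $\mathtt0^j$ weights the original strings by $w_j$. For $j<n$, conditioning on $\mathtt0^j\mathtt1$ weights them by $w_j-w_{j+1}$. Padding preserves log-ratios, so (8) gives, whenever $p(w_j)>0$,
$$p(w_j)\,d(\mathtt0^j)=J(w_j)-J(w_{j+1})-J(w_j-w_{j+1}).$$
In block $k\ge2$, we have $0<p(w_j)\le k/N$. Summing over the block yields
$$\sum_{j\in\text{block }k}d(\mathtt0^j)\ge\frac Nk\Delta_k,\qquad\Delta_k:=U\Big(\frac kN\Big)-U\Big(\frac{k-1}N\Big)-\eta_k.$$

**Convergence.** Under $p'$, the index $I$ of the block containing $T$ is uniform on $\{1,\dots,N\}$. Couple it with a uniform $S$ so that $I=\lceil NS\rceil$, and set
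$$B=\sum_{k>I}\frac Nk\Delta_k.$$
The sampled string passes through $\mathtt0^j$ for every $j$ in every block $k>I$, so $A_N\ge B$. By (3), we also have $B\le a(I/N)\le a(S)$. Finally, (12) gives
$$\mathbb EB=\sum_k\frac{k-1}k\Delta_k\ge K-\varepsilon_N,\qquad\varepsilon_N:=\int_0^1\frac{U'(u)}{\lceil Nu\rceil}\,du+U(1/N).$$
By dominated convergence and Lemma 6(c), $\varepsilon_N\to0$.

Both $A_N$ and $a(S)$ have mean $K$ and are at least $B$. Therefore $\mathbb E|A_N-a(S)|\le2\varepsilon_N\to0$. So $A_N\to A^\star$ in distribution, and the same holds for averages of $M$ independent copies.

Since $\varphi$ is continuous and non-negative, Fatou's lemma gives $\liminf_N\mathbb E\varphi(\mu_{\rm RB})\ge\mathbb E\varphi(\mu^\star)$. Every padding has the same profile $U$, so part (i) gives the matching upper bound. This proves (ii). Taking $M=1$ and $\varphi(x)=(x-K)^2$ and using (7) proves (4). ∎

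## C Proofs of the Variance and Tail Bounds

**Proof of (5).** Let $\psi(u)=u/(e^u-1)$, so that $\int_0^\infty\psi=\pi^2/6$. Integrating over level sets gives, for $c>0$,
$$\int_0^\infty\log^2(1+c/s)\,ds=\frac{\pi^2c}3,\qquad G(K)=K^2+2(e^K-1)\int_K^\infty\psi(u)\,du.\tag{13}$$
This proves the lower bound and the asymptotic in (5). Next,
$$(\log\psi)''(u)=-\frac1{u^2}+\frac1{4\sinh^2(u/2)}<0,\qquad\psi(0+)=1.$$
Hence $\psi(K+u)\le\psi(K)\psi(u)$. Substituting this into (13) gives the upper bound. ∎

**Proof of Theorem 2.** *Upper bounds.* Both bounds increase with $\sigma$, so we may assume $\operatorname{Var}L=\sigma^2$. Let $f$ be the non-increasing quantile function of $L$, and let $\bar f(s)=\frac1s\int_0^sf$. Note that $\bar f\ge K$.

Take $h$ with $p(h)=s>0$, and write $\mathbb E[hL]=s(K+y)$. Then $y_+\le\bar f(s)-K$. From $e^{-L}\ge e^{-K}(1+K-L)$, we get
$$q(h)\le1-\mathbb E[(1-h)e^{-L}]\le1-e^{-K}(1-s+sy).$$
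Substituting into (1) gives
$$\frac{J(h)}s\le y+\log\big(e^{V_K(s)}-y\big)\le y_++V_K(s).$$
For $y<0$, the last step uses $\log(1+|y|e^{-V_K(s)})\le|y|$. We conclude that
$$V\le\bar f-K+V_K.\tag{14}$$

All norms below are in $L^2(0,1)$. Fubini's theorem, justified by Hardy's inequality for $|f|$, gives
$$\|\bar f\|^2=\iint f(u)f(v)\Big(\frac1{\max(u,v)}-1\Big)du\,dv=2\int_0^1f\bar f-K^2.$$
This is the classical identity $\|\bar f-f\|=\sigma$. By the triangle inequality,
$$\|\bar f-K\|\le2\sigma,\qquad\|\bar f\|\le\sigma+\sqrt{\sigma^2+K^2}.$$
The first estimate, together with (4) and (14), proves the inequality in (i).

For (ii), observe that
$$0\le V_K(s)-K=\log\Big(1+(1-e^{-K})\frac{1-s}s\Big)\le\min\{\log(1/s),\ \log(1+K/s)\}.$$
By (13) and $\int_0^1\log^2s\,ds=2$, we get $\|V_K-K\|^2\le\min\{2,\pi^2K/3\}$. Combining this with (14) and the bound on $\|\bar f\|$ proves the upper bound in (ii).

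*Lower bounds.* A pair with $L\equiv K$ exists: let $p$ be a point mass on a string to which $q$ gives probability $e^{-K}$. For any pair with $L\equiv K$, a reduced $h$ of mass $s$ has $q(h)=1-e^{-K}(1-s)$. Hence $V=V_K$, and (4) gives equality in (i) at $\sigma=0$.

For (ii), choose $\gamma\in[0,\frac12)$ with $\sigma=K\gamma/\sqrt{1-2\gamma}$. The positive function $f(s)=K(1-\gamma)s^{-\gamma}$ has mean $K$ and variance $\sigma^2$ on $(0,1)$. Let $f_i$ be its average on $((i-1)/n,i/n]$.

Let $p$ be uniform on strings $y_1,\dots,y_n$. Set $q(y_i)=e^{-f_i}/n$, and put the remaining $q$-mass on a further string $y_0$. This pair has divergence $K$ and $\operatorname{Var}L\le\sigma^2$.

The event $\{y_0,\dots,y_i\}$ has $p$-mass $i/n$ and $q$-mass at least $i/n$. Thus $V(i/n)\ge\bar f(i/n)=K(i/n)^{-\gamma}$. Since $V$ is non-increasing,
$$\int_0^1V^2\ge\frac{K^2}n\sum_{i=1}^n(i/n)^{-2\gamma}\longrightarrow\frac{K^2}{1-2\gamma}=\big(\sigma+\sqrt{\sigma^2+K^2}\big)^2.$$
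Equation (4) completes the proof. ∎

**Proof of Theorem 3.** If $L\le b$, then (1) and $q(h)\le1$ give $V(u)\le b+\log(1/u)$. With $s=e^{-t}$, equation (6) yields $a(s)+V(s)\le K+bt+t^2/2$. By Markov's inequality, Theorem 1 and (6),
$$\Pr[A>a(s)+V(s)]\le\frac{\mathbb E(A-a(s))_+}{V(s)}\le\frac{U(s)}{V(s)}=s.$$
This proves the first claim. Taking $b=K$ gives the upper bound in the second.

If $L\equiv K$, then $\log\frac{e^K-1}u\le V(u)\le K+\log\frac1u$. By (6),
$$a(e^{-t})\ge t^2/2+t\log(e^K-1)-t.$$
So $a(e^{-t})>r$ for some $t=(1+o(1))\sqrt{2r}$. For this $t$, the paddings of Theorem 1 satisfy
$$\liminf_N\Pr[A_N>r]\ge\Pr[A^\star>r]\ge e^{-t}.\qquad∎$$

## D Proof of Proposition 4

We use the two-symbol mechanism of Re et al. (2026), making one branch rare. Fix $\varepsilon\in(0,1)$. For $\theta$ near $0$, set
$$p_\theta(\mathtt{00})=\varepsilon+\theta\sqrt{\varepsilon(1-\varepsilon)},\qquad p_\theta(\mathtt{10})=1-p_\theta(\mathtt{00}),$$
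$$q(\mathtt{00})=e^{-K}\varepsilon,\qquad q(\mathtt{10})=e^{-K}(1-\varepsilon),\qquad q(\mathtt{01})=1-e^{-K}.$$
At $\theta=0$, we have $L\equiv K$. The score is $\sqrt{(1-\varepsilon)/\varepsilon}$ on $\mathtt{00}$ and $-\sqrt{\varepsilon/(1-\varepsilon)}$ on $\mathtt{10}$. It has variance $1$, so $\operatorname{Var}g_{\rm MC}=K^2$.

In $g_{\rm RB}$, the empty prefix contributes a constant. The prefix $\mathtt0$ occurs with probability $\varepsilon$ and contributes $V_K(\varepsilon)\sqrt{(1-\varepsilon)/\varepsilon}$. All other prefixes contribute zero. Hence
$$\operatorname{Var}g_{\rm RB}=(1-\varepsilon)^2V_K(\varepsilon)^2\longrightarrow\infty\qquad(\varepsilon\to0).\qquad∎$$

## E Proof of Theorem 5

For the pairs in question, $p$ and $q$ have the same support, and $L$ takes values in an interval of length $R$. Padding preserves this class, since we can give $\mathtt0^t\mathtt1y$ the reward $r(y)$. So by (4), $\rho(R)$ is the supremum of $\sigma^{-2}\int V^2$ over the class.

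Because the supports agree,
$$\mathrm{KL}(p_h\,\|\,q_h)=\mathbb E_{p_h}L+\log\mathbb E_{p_h}e^{-L}.\tag{15}$$
This expression and $\sigma$ are unchanged by adding a constant to $L$. Any finitely supported law of range at most $R$ occurs for $L$, up to such a constant: choose $p$ and $r$ first, and take $q\propto pe^{-r/\beta}$.

**Upper bounds.** Let $c_R=(e^R-1-R)/R^2$. For $x\le R$, we have $e^x\le1+x+c_Rx^2$. Applying this to $x=K-L$ and using $\mathbb Ee^{-L}=1$ gives
$$K\le e^K-1\le c_R\sigma^2.$$
Hoeffding's lemma states that $\log\mathbb Ee^{X-\mathbb EX}\le R^2/8$ when $X$ has range at most $R$. Applied to (15), it gives $V\le R^2/8$. By (7),
$$\int_0^1V^2\le2\int_0^1U'V\le\frac{R^2K}4\le\frac{e^R-1-R}4\,\sigma^2.$$
Since $e^{1.9}<6.7$, this gives $\rho(1.9)<1$. It also gives $\rho(R)\le(1+o(1))R^2/8$ as $R\to0$.

By (13), $G(K)\le\frac{\pi^2}3(e^K-1)\le\frac{\pi^2}3c_R\sigma^2$. Theorem 2(i) then yields
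$$\rho(R)\le\big(2+\pi\sqrt{c_R/3}\big)^2=(1+o(1))\frac{\pi^2e^R}{3R^2}\qquad(R\to\infty).$$

**Lower bound for small $R$.** Up to a constant, let $L$ take the values $-R/2,0,R/2$ with probabilities $\varepsilon/2,1-\varepsilon,\varepsilon/2$. Then $\sigma^2=\varepsilon R^2/4$.

Form a soft event of mass $s$ by taking mass $\min(s,\varepsilon)/2$ from each outer atom and the rest from the middle atom. With $x=\min(1,\varepsilon/s)$, equation (15) and concavity of the logarithm give
$$V(s)\ge\log\big(1-x+x\cosh(R/2)\big)\ge x\log\cosh(R/2).$$
Hence $\int V^2\ge(2\varepsilon-\varepsilon^2)\log^2\cosh(R/2)$. Letting $\varepsilon\to0$, we obtain
$$\rho(R)\ge\frac{8\log^2\cosh(R/2)}{R^2}\sim\frac{R^2}8\qquad(R\to0).$$

**Lower bounds for large $R$ and for $R=2.5$.** Up to a constant, let $L=-R$ with probability $\varepsilon$ and $L=0$ otherwise. Then $\sigma^2\le\varepsilon R^2$. For $s\ge\varepsilon$, including the whole rare atom gives
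$$V(s)\ge v(\varepsilon/s),\qquad v(x):=\log\big(1+x(e^R-1)\big)-xR.$$
The function $v$ is concave and vanishes at $0$ and $1$. So $v(x)/x$ is non-negative and non-increasing on $(0,1]$.

Fix $x_0\in(0,1]$ and take $\varepsilon<x_0$. For $s\le\varepsilon/x_0$, monotonicity of $V$ gives $V(s)\ge v(x_0)$. For larger $s$, substitute $x=\varepsilon/s$. Letting $\varepsilon\to0$, we obtain
$$R^2\rho(R)\ge\int_0^{x_0}\frac{v(x)^2}{x^2}\,dx+\frac{v(x_0)^2}{x_0}.\tag{16}$$

Take $x_0=1$ and substitute $u=(e^R-1)x$. Fatou's lemma and (13) give
$$\liminf_{R\to\infty}\frac{R^2\rho(R)}{e^R-1}\ge\int_0^\infty\frac{\log^2(1+u)}{u^2}\,du=\frac{\pi^2}3.$$

Finally, take $R=2.5$ and $x_0=0.3$. At $x=0.05,0.10,\dots,0.30$, the values of $v(x)/x$ exceed $6.3,\ 5.0,\ 4.0,\ 3.3,\ 2.8$ and $2.4$, respectively. A right-endpoint sum in (16) gives
$$6.25\,\rho(2.5)\ge0.05\,(6.3^2+5^2+4^2+3.3^2+2.8^2+2.4^2)+0.3\cdot2.4^2>6.9.$$
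Thus $\rho(2.5)>1$. ∎
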